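\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathsf{E}_0}
\newcommand{\Ks}{\mathsf{E}_0^{*}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Convergence and Landscape of Functional Newton Updates\\ via One Completed Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

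\begin{document}

\maketitle

\begin{abstract}
The Functional Spectral-Newton Method (FSNM) of Ramos, Fr\"ohlich, Perazzo and
Pontil has two population guarantees: its inexact block updates approach
stationarity at rate $O(1/T)$, and each nondegenerate local minimum of its
objective is a best rank-$d$ approximation. We derive both, with the original
constants and for every $d$, from one identity, obtained by writing a factor in
an orthonormal frame and completing the square. The square controls the
iteration. The remaining term controls the landscape, because a quadratic form
that is nonnegative near one of its zeros is nonnegative everywhere. Convergence
and global optimality are proved without Hessians, without a singular value
decomposition of the operator, and without the Eckart--Young theorem. As a
result they hold for every joint law, whether or not it has a density ratio.
\end{abstract}

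\section{Introduction}
\label{sec:introduction}

Consider two random variables $X$ and $Y$, and the operator
\[
    \K:L_0^2(P_Y)\to L_0^2(P_X),
    \qquad
    \K g=\E{g(Y)\mid X},
\]
acting on centered square-integrable functions. \citet{ramos2026} estimate its
top $d$ singular triplets by minimizing
\[
    L(\phi,\psi)=\tr(\Sigma_\phi\Sigma_\psi)-2\,\E{\phi(X)^\top\psi(Y)}
\]
over centered $\R^d$-valued factors $\phi,\psi$ with second-moment matrices
$\Sigma_\phi,\Sigma_\psi$. Their algorithm, FSNM, updates the two factors in turn
by damped Newton steps, with regression trees in place of conditional means.

Their main result has two parts: a convergence theorem for this iteration (their
Theorem~4.3) and a description of the stationary points and local minima of $L$
(their Theorem~4.4). The first is proved through a density ratio expansion, a
computation of functional derivatives, a lemma on block gaps in weighted norms,
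and an entrywise passage to the limit. The second is proved by perturbing toward
an omitted singular pair and then invoking the Eckart--Young theorem. That
perturbation is written out for $d=1$, and its extension to $d>1$ is asserted.
We ask:
\begin{quote}
\emph{Do both guarantees follow from a single elementary property of $L$?}
\end{quote}
They do. If $\phi=Au$, where $A$ is a $d\times d$ matrix and $u$ has orthonormal
coordinates, then
\[
    L(\phi,\psi)=\norm{A^\top\psi-\Ks u}^2-\norm{\Ks u}^2 .
\]
This note draws three consequences.
\begin{enumerate}
    \item The vector inside the first norm gives the block gap and the gradient,
    and an FSNM step shrinks its norm by a fixed factor. This proves the
    convergence theorem.

    \item As a function of one coordinate of $u$, the second term is a Rayleigh
    quotient plus a constant. A local maximum of such a quotient is global, and
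    Bessel's inequality passes from one coordinate to all $d$. This proves the
    landscape theorem directly, with no separate treatment of repeated singular
    values.

    \item Neither argument needs $\K$ to be compact. Compactness enters once,
    after optimality has been proved, to give meaning to the phrase ``leading
    singular system''.
\end{enumerate}

\subsection{Related work}
\label{sec:related_work}

\paragraph{Landscapes of low-rank factorization.}
For matrices, the absence of spurious local minima goes back to
\citet{baldi1989}, who assume distinct eigenvalues. They express a critical point
through eigenvectors of the target, tilt one of these toward an omitted
eigenvector, and re-optimize the other factor. Related curves appear in
\citet{lu2017} and \citet{hauser2018}, while \citet{valavi2020} compute the
Hessian spectrum at canonical critical points. Two recent simplifications are
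closest in aim to ours. \citet{josz2026} give an elementary proof that
second-order stationary points are global minima, which also yields the
Eckart--Young theorem. \citet{lejay2026} avoid Hessians by reducing to a trace
over orthogonal projectors and using rotations. These works are
finite-dimensional, and several prove more than is needed here, such as strict
saddle properties or results for deep networks.

The test pairs in our landscape proof are those of Baldi and Hornik, except that
the moving coordinate is arbitrary instead of being steered toward an
eigenvector. This change removes the need to locate the stationary point within a
decomposition of the target, to find an omitted direction, and to evaluate the
loss or its curvature along that direction.

\paragraph{Variable projection and trace inequalities.}
Eliminating a factor by least squares is the variable projection of
\citet{golub1973}. The local-to-global property of Rayleigh quotients is
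folklore. Our use of Bessel's inequality is the standard argument for the maximum
principle of \citet{fan1949}, and is close to Schmidt's proof of the best
approximation theorem \citep{schmidt1907,eckart1936}. We claim none of these
tools as new. Our contribution is the short route through them, and we prove each
fact where it is used.

\paragraph{Inexact descent and boosting.}
Relative accuracy conditions on weak learners are common in analyses of boosting
\citep{grubb2011,zozoulenko2026}. Our convergence proof keeps two steps of
\citet{ramos2026}: the triangle inequality that produces the contraction factor,
and the telescoping sum. The identity above replaces the preparatory results on
which those steps depended.

\medskip
Section~\ref{sec:background} fixes notation, Section~\ref{sec:method} states the
identity and the updates, and Section~\ref{sec:guarantees} states the two
theorems. Appendix~\ref{app:proofs} contains the proofs.

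\section{Background}
\label{sec:background}

Write $H_X=L_0^2(P_X)$ and $H_Y=L_0^2(P_Y)$. Both spaces are taken to have
dimension at least $d$, as the hypotheses of either theorem force. The tower
property gives $\Ks f=\E{f(X)\mid Y}$, and Jensen's inequality gives
$\norm{\K}\le1$.

On $d$-tuples of functions we use the inner product
$\ip{f}{g}=\sum_i\ip{f_i}{g_i}$ and its norm. The operators $\K$ and $\Ks$ act on
each coordinate. Matrices act by forming linear combinations of the coordinates,
so they commute with $\K$ and $\Ks$. With
$(\Sigma_\phi)_{ij}=\ip{\phi_i}{\phi_j}$, the objective reads
\begin{equation}\label{eq:loss}
    L(\phi,\psi)=\tr(\Sigma_\phi\Sigma_\psi)-2\ip{\phi}{\K\psi},
    \qquad \phi\in H_X^d,\quad\psi\in H_Y^d .
\end{equation}
It is unchanged when $(\phi,\psi,\K)$ is replaced by $(\psi,\phi,\Ks)$. We call
this the \emph{symmetry} of the problem. A pair is \emph{stationary} if both
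partial gradients of $L$ vanish there. Local minima refer to the norm topology of
$H_X^d\times H_Y^d$.

\begin{definition}[Frame]
A \emph{frame} is a $d$-tuple $u$ with orthonormal coordinates, that is, with
$\Sigma_u=I$.
\end{definition}

Every $\phi\in H_X^d$ equals $Au$ for some frame $u$ and some
$A\in\R^{d\times d}$: take an orthonormal basis of a $d$-dimensional subspace
containing the coordinates of $\phi$. If $\Sigma_\phi\succ0$, one may take
$A=\Sigma_\phi^{1/2}$.

We use the following classical result \citep[Section~4.3]{hsing2015}, in which
$(f\otimes g)h=\ip{h}{g}f$.

\begin{theorem}[Singular value decomposition]\label{thm:svd}
A compact operator between real Hilbert spaces can be written as a
norm-convergent sum $\sum_j\rho_j\,f_j\otimes g_j$, with at most countably many
terms, where $\rho_1\ge\rho_2\ge\cdots>0$ and the systems $(f_j)$ and $(g_j)$ are
orthonormal.
\end{theorem}

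\citet{ramos2026} work in the \emph{density ratio setting}, where
$\kappa=dP_{X,Y}/d(P_X\otimes P_Y)$ exists and is square integrable. There $\K$
is the integral operator with kernel $\kappa_0=\kappa-1$, so it is compact, and
expanding the square shows that
\[
    \norm{\kappa_0-\phi^\top\psi}_{L^2(P_X\otimes P_Y)}^2
    =\norm{\kappa_0}_{L^2(P_X\otimes P_Y)}^2+L(\phi,\psi).
\]
Given a decomposition $\K=\sum_i\sigma_i\,\phi_i^\star\otimes\psi_i^\star$ as in
Theorem~\ref{thm:svd}, the rank-$d$ truncation of $\kappa_0$ is
$\kappa_0^{(d)}(x,y)=\sum_{i\le d}\sigma_i\phi_i^\star(x)\psi_i^\star(y)$. We
assume this setting only where we say so.

\section{The whitened form of the method}
\label{sec:method}

\subsection{Completing the square}

Both theorems rest on the next lemma, proved in Appendix~\ref{app:method}.

\begin{lemma}[Completed square]\label{lem:square}
If $\phi=Au$ for a frame $u\in H_X^d$ and any $A\in\R^{d\times d}$, then, for all
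$\psi\in H_Y^d$,
\begin{align}
    L(\phi,\psi)&=\norm{A^\top\psi-\Ks u}^2-\norm{\Ks u}^2\;\ge\;-d,
    \label{eq:square}\\
    \nabla_\psi L(\phi,\psi)&=2A(A^\top\psi-\Ks u)=2(\Sigma_\phi\psi-\Ks\phi).
    \label{eq:gradient}
\end{align}
By symmetry, $\nabla_\phi L(\phi,\psi)=2(\Sigma_\psi\phi-\K\psi)$.
\end{lemma}

\subsection{Population updates}

Let $\mathcal T_X^0\subset H_X^d$ and $\mathcal T_Y^0\subset H_Y^d$ be the classes
of centered regression trees; any subsets would do. Fix
$\eta_\phi,\eta_\psi\in(0,1]$ and a starting pair in $H_X^d\times H_Y^d$. The
population version of FSNM is
\begin{align*}
    \psi_{t+1}&=(1-\eta_\psi)\psi_t
        +\eta_\psi\Sigma_{\phi_t}^{-1}m_{\phi,t}^{\mathcal T},
    &m_{\phi,t}^{\mathcal T}&\in\operatorname*{arg\,min}_{g\in\mathcal T_Y^0}
        \E{|\phi_t(X)-g(Y)|^2},\\
    \phi_{t+1}&=(1-\eta_\phi)\phi_t
        +\eta_\phi\Sigma_{\psi_{t+1}}^{-1}m_{\psi,t+1}^{\mathcal T},
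    &m_{\psi,t+1}^{\mathcal T}&\in\operatorname*{arg\,min}_{h\in\mathcal T_X^0}
        \E{|\psi_{t+1}(Y)-h(X)|^2},
\end{align*}
where $|\cdot|$ is the Euclidean norm. Progress is measured by the block gaps
\[
    G_t^\psi=L(\phi_t,\psi_t)-\inf_\psi L(\phi_t,\psi),
    \qquad
    G_t^\phi=L(\phi_t,\psi_{t+1})-\inf_\phi L(\phi,\psi_{t+1}).
\]
The hypotheses are Assumptions~3.2 and~4.2 of \citet{ramos2026}.

\begin{assumption}[Nondegeneracy]\label{ass:nondegenerate}
For some $0<\lambda\le\Lambda<\infty$ and all $t\ge0$, the eigenvalues of
$\Sigma_{\phi_t}$ and $\Sigma_{\psi_{t+1}}$ lie in $[\lambda,\Lambda]$.
\end{assumption}

\begin{assumption}[Relative accuracy]\label{ass:accuracy}
For some $\gamma_\phi,\gamma_\psi\in(0,1]$ and all $t\ge0$,
\[
    \inf_{g\in\mathcal T_Y^0}\norm{\Ks\phi_t-g}^2
        \le\lambda(1-\gamma_\psi^2)G_t^\psi,
    \qquad
    \inf_{h\in\mathcal T_X^0}\norm{\K\psi_{t+1}-h}^2
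        \le\lambda(1-\gamma_\phi^2)G_t^\phi .
\]
\end{assumption}

\section{Theoretical Guarantees}
\label{sec:guarantees}

The two theorems below contain every assertion of Theorems~4.3 and~4.4 of
\citet{ramos2026}. Their proofs occupy Appendix~\ref{app:guarantees}.

\subsection{Convergence to block stationarity}

Write $L_t=L(\phi_t,\psi_t)$ and
\[
    q_\phi=1-\eta_\phi+\eta_\phi\sqrt{1-\gamma_\phi^2},
    \qquad
    q_\psi=1-\eta_\psi+\eta_\psi\sqrt{1-\gamma_\psi^2},
    \qquad
    a=\min\{1-q_\phi^2,\,1-q_\psi^2\}.
\]

\begin{theorem}\label{thm:convergence}
Assume that the tree regressions have minimizers and that
Assumptions~\ref{ass:nondegenerate} and~\ref{ass:accuracy} are satisfied.
\begin{enumerate}
    \item[(i)] We have $q_\phi,q_\psi<1$ and $a>0$. The sequence $L_t$ is
    nonincreasing, with limit $L_\infty\ge-d$.

    \item[(ii)] For all $T\ge1$,
    \begin{align*}
        \min_{0\le t<T}\bigl(G_t^\phi+G_t^\psi\bigr)
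            &\le\frac{L_0-L_\infty}{aT},\\
        \min_{0\le t<T}\Bigl(\norm{\nabla_\phi L(\phi_t,\psi_{t+1})}^2
            +\norm{\nabla_\psi L(\phi_t,\psi_t)}^2\Bigr)
            &\le\frac{4\Lambda(L_0-L_\infty)}{aT}.
    \end{align*}

    \item[(iii)] Both gaps and both gradients in \textup{(ii)} tend to zero as
    $t\to\infty$. If $(\phi_t,\psi_t)$ has a limit in $H_X^d\times H_Y^d$, that
    limit is stationary.

    \item[(iv)] With exact conditional means in place of the trees, the same
    conclusions hold with $\gamma_\phi=\gamma_\psi=1$ and
    $a=\min\{\eta_\phi(2-\eta_\phi),\,\eta_\psi(2-\eta_\psi)\}$.
\end{enumerate}
\end{theorem}

The reason is that a step replaces the vector inside the square in
\eqref{eq:square} by a convex combination of itself and the whitened regression
error. Assumption~\ref{ass:accuracy} makes the latter shorter by a fixed factor.

\subsection{Population landscape}

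\begin{theorem}\label{thm:landscape}
Suppose that $(\phi,\psi)\in H_X^d\times H_Y^d$ is stationary and that
$\Sigma_\phi=\Sigma_\psi=D=\operatorname{diag}(s_1,\dots,s_d)\succ0$. Define the
frames $u=D^{-1/2}\phi$ and $v=D^{-1/2}\psi$.
\begin{enumerate}
    \item[(i)] For every $i$, $\K v_i=s_iu_i$ and $\Ks u_i=s_iv_i$.

    \item[(ii)] If $(\phi,\psi)$ is a local minimum of $L$, it is a global
    minimum, and its value is $-\sum_is_i^2$.

    \item[(iii)] If it is a local minimum and $\K$ is compact, then the triplets
    $(s_i,u_i,v_i)$, sorted by $s_i$, are the first $d$ terms of a singular value
    decomposition $\K=\sum_i\sigma_i\,\phi_i^\star\otimes\psi_i^\star$. In
    particular,
    \[
        \spn\{u_i\}_{i\le d}=\spn\{\phi_i^\star\}_{i\le d},
        \qquad
        \spn\{v_i\}_{i\le d}=\spn\{\psi_i^\star\}_{i\le d},
    \]
    and $\phi^\top\psi=\kappa_0^{(d)}$ in the density ratio setting.
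\end{enumerate}
\end{theorem}

The frames $u,v$ are the $\phi^\perp,\psi^\perp$ of \citet{ramos2026}. For the
proof, we move only the coordinate of $u$ with the smallest $s_i$, and let $\psi$
follow so that the square in \eqref{eq:square} stays zero. Local minimality then
says that a certain quadratic form is nonnegative near one of its zeros, and the
parallelogram law makes it nonnegative everywhere.

The balancing transformation of \citet[Proposition~3.3]{ramos2026}, which we
rederive in the appendix, removes the condition $\Sigma_\phi=\Sigma_\psi=D$.

\begin{corollary}\label{cor:unbalanced}
Any local minimum of $L$ with $\Sigma_\phi,\Sigma_\psi\succ0$ is global. In the
density ratio setting, its kernel $\phi^\top\psi$ is a rank-$d$ truncation of
$\kappa_0$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

One completed square yields both population guarantees for FSNM. Its first term
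gives convergence through the triangle inequality. Its second term gives global
optimality through the parallelogram law and Bessel's inequality. The argument
covers every rank and every joint law.

As in the original theorems, nondegeneracy and relative accuracy are assumed
along the trajectory, and nothing guarantees that the iterates avoid saddle
points. We do not revisit the separate finite-sample bound of \citet{ramos2026}.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:method}}
\label{app:method}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Since $\Sigma_\phi=AA^\top$, the two terms of \eqref{eq:loss} are given by
\[
    \tr(\Sigma_\phi\Sigma_\psi)=\tr(A^\top\Sigma_\psi A)=\norm{A^\top\psi}^2,
    \qquad
    \ip{\phi}{\K\psi}=\ip{\Ks u}{A^\top\psi}.
\]
Completing the square gives the identity in \eqref{eq:square}, and the bound
follows from $\norm{\Ks u}^2\le\norm{u}^2=d$. Differentiating the square in $\psi$
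gives \eqref{eq:gradient}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:guarantees}}
\label{app:guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
\textbf{Step 1: one block.}
Fix $t$. Put $A=\Sigma_{\phi_t}^{1/2}$, $m=\Ks\phi_t$ and
$e(\psi)=A\psi-A^{-1}m$. Lemma~\ref{lem:square}, applied to the frame
$A^{-1}\phi_t$, gives
\[
    L(\phi_t,\psi)=\norm{e(\psi)}^2-\norm{A^{-1}m}^2,
    \qquad
    \nabla_\psi L(\phi_t,\psi)=2Ae(\psi).
\]
As $e$ vanishes at $\psi=A^{-2}m$, it follows that
\begin{equation}\label{eq:gap}
    G_t^\psi=\norm{e(\psi_t)}^2,
    \qquad
    \norm{\nabla_\psi L(\phi_t,\psi_t)}^2\le4\Lambda G_t^\psi .
\end{equation}
The regression criterion equals $\norm{g-m}^2+\norm{\phi_t}^2-\norm{m}^2$, so
$m_{\phi,t}^{\mathcal T}$ attains the infimum in Assumption~\ref{ass:accuracy}.
In terms of $e$, the update is
\[
    e(\psi_{t+1})=(1-\eta_\psi)\,e(\psi_t)
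        +\eta_\psi A^{-1}(m_{\phi,t}^{\mathcal T}-m),
    \qquad
    \norm{A^{-1}(m_{\phi,t}^{\mathcal T}-m)}^2\le(1-\gamma_\psi^2)G_t^\psi,
\]
where the bound uses $\norm{A^{-1}}^2\le1/\lambda$. By the triangle inequality,
$\norm{e(\psi_{t+1})}\le q_\psi\norm{e(\psi_t)}$. Hence
\begin{equation}\label{eq:descent}
    L(\phi_t,\psi_t)-L(\phi_t,\psi_{t+1})\ge(1-q_\psi^2)G_t^\psi .
\end{equation}
By symmetry, \eqref{eq:gap} and \eqref{eq:descent} have counterparts for the
$\phi$-step from $(\phi_t,\psi_{t+1})$.

\medskip\noindent\textbf{Step 2: summation.}
Since the $\eta$'s and $\gamma$'s lie in $(0,1]$, we have $0\le q_\phi,q_\psi<1$
and $a>0$. Adding the two descent inequalities gives
$L_t-L_{t+1}\ge a(G_t^\phi+G_t^\psi)\ge0$. Together with $L\ge-d$, this proves
(i) and
\[
    \sum_{t=0}^\infty\bigl(G_t^\phi+G_t^\psi\bigr)\le\frac{L_0-L_\infty}{a}.
\]
The least of the first $T$ terms is at most their average, and the terms tend to
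zero. With \eqref{eq:gap}, this gives (ii) and the first claim of (iii). The
gradients in Lemma~\ref{lem:square} are continuous in $(\phi,\psi)$, because the
entries of $\Sigma_\phi$ and $\Sigma_\psi$ are inner products. If
$(\phi_t,\psi_t)$ converges, then $(\phi_t,\psi_{t+1})$ has the same limit, so
both gradients vanish there. Finally, exact regression has zero error, so Step~1
applies with $\gamma=1$ and $1-q^2=\eta(2-\eta)$ in each block. This is (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
By Lemma~\ref{lem:square}, stationarity means $\K\psi=D\phi$ and
$\Ks\phi=D\psi$. Multiplying by $D^{-1/2}$ gives (i). Now let $(\phi,\psi)$ be a
local minimum. Permuting the coordinates of both factors, we may assume that
$s_1\ge\cdots\ge s_d$.

\medskip\noindent\textbf{Step 1: move one coordinate.}
Let $W=\{u_1,\dots,u_{d-1}\}^\perp\subseteq H_X$. For nonzero $f\in W$, the tuple
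$u^f=(u_1,\dots,u_{d-1},f/\norm f)$ is a frame, and \eqref{eq:square} gives
\[
    L\bigl(D^{1/2}u^f,\;D^{-1/2}\Ks u^f\bigr)
    =-\sum_{i<d}s_i^2-\frac{\norm{\Ks f}^2}{\norm f^2}.
\]
The pair on the left depends continuously on $f$ and, by (i), equals
$(\phi,\psi)$ at $f=u_d$. Thus $L(\phi,\psi)=-\sum_is_i^2$, and the quadratic form
$Q(f)=s_d^2\norm f^2-\norm{\Ks f}^2$ on $W$ vanishes at $u_d$ and is nonnegative
near $u_d$. For any $f\in W$ and small $\varepsilon>0$, the parallelogram law
gives
\[
    2\varepsilon^2Q(f)=Q(u_d+\varepsilon f)+Q(u_d-\varepsilon f)\ge0 .
\]
Therefore
\begin{equation}\label{eq:tail}
    \norm{\Ks f}\le s_d\norm f\qquad\text{for all }f\in W .
\end{equation}

\noindent\textbf{Step 2: compare with any pair.}
Write a unit vector $h\in H_X$ as $\sum_{i<d}\ip{h}{u_i}u_i+f$ with $f\in W$. By
(i), $\Ks u_i=s_iv_i$ and $\ip{\Ks f}{v_i}=s_i\ip{f}{u_i}=0$ for $i<d$. So
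Pythagoras' theorem and \eqref{eq:tail} give
\[
    \norm{\Ks h}^2
    \le\sum_{i<d}s_i^2\ip{h}{u_i}^2+s_d^2\norm f^2
    =s_d^2+\sum_{i<d}(s_i^2-s_d^2)\ip{h}{u_i}^2 .
\]
Sum this over the coordinates $h=w_j$ of any frame $w$. Bessel's inequality
$\sum_j\ip{w_j}{u_i}^2\le1$ yields $\norm{\Ks w}^2\le\sum_{i\le d}s_i^2$. Every
pair has the form $(Aw,\psi')$, and by \eqref{eq:square},
\[
    L(Aw,\psi')\ge-\norm{\Ks w}^2\ge-\sum_{i\le d}s_i^2=L(\phi,\psi).
\]
This proves (ii).

\medskip\noindent\textbf{Step 3: append the remaining singular triplets.}
If $\K$ is compact, so is $R=\K-\sum_{i\le d}s_i\,u_i\otimes v_i$. Write
$R=\sum_j\rho_j\,f_j\otimes g_j$ as in Theorem~\ref{thm:svd}. By (i),
$R^*u_i=0$ and $Rv_i=0$, so $f_j\perp u_i$ and $g_j\perp v_i$ for all $i,j$. Then
\eqref{eq:tail} gives $\rho_j=\norm{R^*f_j}=\norm{\Ks f_j}\le s_d$. Hence
\[
    \K=\sum_{i\le d}s_i\,u_i\otimes v_i+\sum_j\rho_j\,f_j\otimes g_j
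\]
is a singular value decomposition in nonincreasing order. Since
$\phi(x)^\top\psi(y)=\sum_{i\le d}s_iu_i(x)v_i(y)$, this proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unbalanced}]
Factor the invertible matrix $\Sigma_\phi^{1/2}\Sigma_\psi^{1/2}$ as
$O_1DO_2^\top$, with $O_1,O_2$ orthogonal and $D\succ0$ diagonal, and set
$B=D^{1/2}O_1^\top\Sigma_\phi^{-1/2}$. Then
\[
    B\phi=D^{1/2}O_1^\top\Sigma_\phi^{-1/2}\phi,
    \qquad
    B^{-\top}\psi=D^{1/2}O_2^\top\Sigma_\psi^{-1/2}\psi,
\]
and both have second-moment matrix $D$. The map
$(\phi',\psi')\mapsto(B\phi',B^{-\top}\psi')$ is a homeomorphism that preserves
$L$ and the kernel $\phi'^\top\psi'$. So $(B\phi,B^{-\top}\psi)$ is a local
minimum, hence stationary, and Theorem~\ref{thm:landscape} applies to it.
\end{proof}

\end{document}
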